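# BEYOND PAIRWISE MAXIMA: THE EXACT ARITY CEILING AT FIXED SIDE SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise-max hinges of side size two represent the maximum of six inputs, but not of seven. We determine what happens when pairs are replaced by larger sets. The features are the maxima of at most $r$ inputs, and a hinge applies a ReLU to one sum of $k$ features minus another. For all $k\ge1$ and $r\ge2$, the maximum of $n$ inputs is a linear combination of features and hinges if and only if

$$n\le (k+1)r.$$

Width and outer coefficients are unrestricted. The known dimension obstruction permits $2k(r-1)+2$ inputs, so it is sharp only when $k=1$ or $r=2$. The new obstruction turns kink cancellation into vanishing moments of a random walk. The matching existence proof uses a chain complex filtered by side size. We also obtain the exact depth of the maximum in networks whose hidden preactivations are linear on every coordinate-order chamber, with balanced integer coefficients of positive mass at most $k$.

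*Key words and phrases.* ReLU neural networks, Maximum function, Side size, Kink cancellation, Lower bounds.

## 1. Introduction

One comparison doubles the reach of a maximum. If maxima of $r$ inputs are available, a single ReLU $\rho(t)=\max(0,t)$ produces the maximum of $2r$ inputs. A layer of hinges with cancelling kinks can do better. Schroeder [1] finds the least widths at which hinges comparing two sums of two pairwise maxima reach five and six inputs. A dimension count shows that they reach no further. How far do the same hinges reach when their features are maxima of $r$ inputs?

We settle this for every side size. Write $\mathrm{MAX}_S(x)=\max_{i\in S}x_i$. An *$r$-feature* is a function $\mathrm{MAX}_S$ with $1\le|S|\le r$. A *hinge of side size $k$* is

$$\rho\Big(\sum_{a=1}^k \mathrm{MAX}_{S_a}-\sum_{a=1}^k \mathrm{MAX}_{S'_a}\Big),\tag{1.1}$$

where all terms are $r$-features and repetitions are allowed. Let $\mathcal V(n,k,r)$ be the real span of the features and hinges on $\mathbb R^n$. The model PM2 of [1] is the case $k=r=2$.

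**Theorem 1.1 (Exact arity ceiling).** *Let $k\ge1$ and $r\ge2$. Then*

$$\boxed{\ \mathrm{MAX}_n\in\mathcal V(n,k,r)\iff n\le(k+1)r.\ }$$

*Rational coefficients suffice in the positive case. More generally, $\sum_S\alpha_S\,\mathrm{MAX}_S$ belongs to $\mathcal V(n,k,r)$ exactly when $\alpha_S=0$ for all $|S|>(k+1)r$.*

Up to a feature-linear term, (1.1) is the support function of a polytope of dimension at most $2k(r-1)+1$. The obstruction of Rueß et al. [2, Proposition B.1] therefore gives $n\le2k(r-1)+2$. This exceeds the true ceiling by $(k-1)(r-2)$. At side size two the comparison is as follows.

| $r$ | 2 | 3 | 4 | 5 | general |
|---|---|---|---|---|---|
| Dimension bound | 6 | 10 | 14 | 18 | $4r-2$ |
| Exact ceiling | **6** | **9** | **12** | **15** | $\mathbf{3r}$ |

There are two further consequences. At the least possible side size, every identity obeys $k$ explicit conservation laws (Corollary 6.1). Networks that cancel their kinks after each layer, and whose hinge arguments have integer mass at most $k$, reach exactly $2(k+1)^{L-1}$ inputs with $L$ hidden layers (Corollary 6.2).

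### 1.1. Why six is three times two

On Boolean inputs, a hinge argument $g$ is a polynomial of degree at most $r$ with values in $\{-k,\dots,k\}$. Hence

$$|g|\prod_{i=1}^k\Big(1-\frac{|g|}{i}\Big)=0,\tag{1.2}$$

which expresses $|g|$ through $|g|^2,\dots,|g|^{k+1}$. An even power $|g|^q$ has degree at most $qr$. An odd power need not. We show that, above the ceiling, kink cancellation makes the odd powers $q\ge3$ behave like the even ones after summation over all hinges. The maximum has degree $n$, so $n\le(k+1)r$.

### 1.2. The proof in two halves

For existence, we encode hinge arguments as monomials of a differential graded algebra. Extra generators record the cancellation of a feature against itself. A doubling argument first builds the maximum with no control on side size. A homology calculation then lowers the side size to $k$, provided that $n\le(k+1)r$.

For impossibility, we reveal the coordinates in random order and follow each hinge argument as a walk. Walks that change sign correspond to interior kinks, and their leading contributions cancel. On the other walks, absolute values can be removed in pairs.

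### 1.3. Position among neural representation results

Bakaev et al. [3] represented MAX5 with two hidden layers. For $r=2$, Rueß et al. [2] proved the bound $n\le2k+2$ and attained it by computation for $k\le5$. Their substitution of block maxima then attains $(k+1)r$ for even $r$ and $k\le5$. Theorem 1.1 shows that this substitution is optimal, and attains the same formula for all $k$ and all $r\ge2$, including odd $r$. We know of no earlier bound below the dimension count in this model.

Brunck et al. [4] and Zimmermann [5] proved that two hidden layers compute every maximum when side size is unrestricted. Our construction builds on [4]. The polytope complex, coning, doubling and reflection all come from there. Completion by faces is due to Zimmermann [5]; see also Cheng [6]. The new ingredient is the side-size filtration and its homology.

Grillo, Hertrich and Loho [7] use Boolean degree to bound the depth of networks with no interior kinks. They also obtain MAX7 from triple maxima. Our hinges may have interior kinks. Grillo and Hofmann [8] bound networks of fixed indegree by dimension. Arithmetic obstructions [9] restrict the coefficient ring, whereas our outer coefficients are arbitrary reals. Our use of random inputs is a multivariate form of Minsky–Papert symmetrization [10].

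### 1.4. Reading routes

Section 2 fixes the chamber notation. Sections 3–4 prove existence. Section 5 proves impossibility and can be read directly after Section 2. Section 6 gives the two consequences.

## 2. The model and its chamber walks

Adding a common feature to both sides shows that (1.1) includes all smaller side sizes. A *chamber* is a region $x_{\pi(1)}<\dots<x_{\pi(n)}$. A continuous function is *braid-linear* if it is linear on every chamber. By [1, Lemma 3.4], such a function has a unique expansion $f=\sum_{S\ne\varnothing}\alpha_S(f)\,\mathrm{MAX}_S$, and

$$\alpha_{[n]}(f)=-\sum_{U\subseteq[n]}(-1)^{n-|U|}f(\mathbf 1_{[n]\setminus U}).\tag{2.1}$$

Its *order* is the largest $|S|$ with $\alpha_S(f)\neq0$. We use (2.1) to define $\alpha_{[n]}$ for arbitrary functions as well.

**Definition 2.1.** A *$(k,r)$-argument* is a braid-linear function of order at most $r$ whose coefficient vector on each chamber is integral, has sum zero, and has positive entries of total size at most $k$.

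Every argument in (1.1) is a $(k,r)$-argument. So are the analogous expressions with minima, or other order statistics, of at most $r$ inputs.

For a $(k,r)$-argument $g$, put

$$F(U)=-g(\mathbf 1_{[n]\setminus U})=\sum_{S\subseteq U}\alpha_S(g).$$

The *walk* of $g$ on the chamber $\pi$ is $v_i=F(\{\pi(1),\dots,\pi(i)\})$, for $0\le i\le n$. On that chamber,

$$g=\sum_{i=1}^n(v_i-v_{i-1})\,x_{\pi(i)}=-\sum_{i=1}^{n-1}v_i\,(x_{\pi(i+1)}-x_{\pi(i)}).\tag{2.2}$$

The walk is integral, starts and ends at zero, and has total variation at most $2k$. In particular $|F|\le k$. A walk is *crossing* if it takes both signs. The next lemma is a special case of the chamber criterion [1, Proposition 3.1].

**Lemma 2.2 (Cancellation of long walks).** *Suppose that $\sum_tc_t|g_t|$ is braid-linear, where the $g_t$ are $(k,r)$-arguments. Fix a chamber and a crossing walk $v$ with more than $k$ nonzero steps. The coefficients $c_t$ of the arguments with walk $\pm v$ sum to zero.*

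*Proof.* We may assume that $v$ occurs up to sign. Since it is crossing, the zero hyperplane of (2.2) meets the open chamber. At a generic point of this hyperplane, exactly the terms with walk $\lambda_tv$, $\lambda_t\ne0$, have a kink. Thus $\sum|\lambda_t|c_t=0$ over these terms. A walk with more than $k$ nonzero integer steps and variation at most $2k$ has a step $\pm1$. Comparing smallest steps gives $|\lambda_t|=1$. □

Both halves of the proof use the operator

$$T_uf(x)=\lim_{t\to\infty}\big(f(x+tu)-f(tu)\big).$$

It sends $\mathrm{MAX}_S$ to the maximum over those indices in $S$ where $u$ is largest. For braid-linear $g$,

$$T_u\rho(g)=\begin{cases}T_ug,&g(u)>0,\\ \rho(T_ug),&g(u)=0,\\ 0,&g(u)<0.\end{cases}\tag{2.3}$$

Hence $T_u$ preserves $\mathcal V(n,k,r)$. It also preserves the rational span of the features and hinges.

## 3. A complex that records side size

In Sections 3–4, chains and algebras are over $\mathbb Q$, and $r\ge2$.

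### 3.1. Generators and relations

For nonempty $S\subseteq[n]$, let $C(S)$ be the simplicial chain complex spanned by the nonempty subsets $\sigma=\{i_0<\dots<i_j\}$ of $S$ with $|\sigma|\le r$. Fix a vertex $o\in S$, and let $K$ be the space of cycles of degree $r-1$. This skeleton of a simplex has homology $\mathbb Qo\oplus K$. If $|S|\le r$, then $K=0$.

Let $A(S)$ be the free graded-commutative algebra with three generators for each $\sigma$:

| Generator | Degree | Weight | Role |
|---|---|---|---|
| $X_\sigma$ | $j$ | $(1,0)$ | a feature on the positive side |
| $Y_\sigma$ | $j$ | $(0,1)$ | a feature on the negative side |
| $Z_\sigma$ | $j+1$ | $(1,1)$ | their cancellation |

Subscripts are extended linearly. Put

$$(XY)_\sigma=\sum_{p=0}^jX_{i_0\dots i_p}Y_{i_p\dots i_j},$$

and define $(XX)_\sigma$ and $(YY)_\sigma$ in the same way. These are images of the Alexander–Whitney diagonal, which is a chain map. Let $\varepsilon(\sigma)$ be one for a vertex and zero otherwise. The formulas

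$$dX_\sigma=X_{\partial\sigma},\qquad dY_\sigma=Y_{\partial\sigma},\qquad dZ_\sigma=(XY)_\sigma-\varepsilon(\sigma)-Z_{\partial\sigma}$$

define a derivation with $d^2=0$. Adjoining generators to impose relations in this way is Tate's method [11].

Let $B(S)$ be the subalgebra spanned by the monomials of weight $(\kappa,\kappa)$, $\kappa\ge0$. Those with $\kappa\le k$ span a subcomplex $B_k(S)$.

### 3.2. The homology calculation

**Lemma 3.1 (Homology and side size).**

*(a) The homology of $B(S)$ is the free graded-commutative algebra on the classes $X_wY_o$, with $w$ in a basis of $K$. These classes have degree $r-1$.*

*(b) The complex $B(S)/B_k(S)$ has no homology in degrees at most $(k+1)r-2$.*

*Proof.* We first pass to a smaller algebra. Write $X,Y,Z$ for $X_o,Y_o,Z_o$, and let $w$ range over a basis of $K$. By the Künneth formula and the counit property, the diagonal of $w$ is homologous to $w\otimes o+o\otimes w$. So there is a combination $\eta_w$ of products $X_\sigma Y_{\sigma'}$ with

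$$d\eta_w=(XY)_w-X_wY-XY_w.$$

Put $Z'_w=Z_w-\eta_w$. The elements $X,Y,Z,X_w,Y_w,Z'_w$ freely generate a subalgebra. Their only nonzero differentials are

$$dZ=XY-1,\qquad dZ'_w=X_wY+XY_w.\tag{3.1}$$

Let $B'$ be the intersection of this subalgebra with $B(S)$, with the induced filtration.

The map $B'_\kappa/B'_{\kappa-1}\to B_\kappa/B_{\kappa-1}$ is an isomorphism on homology. To see this, filter both sides by the number of factors of type $Z$ or $Z'$. Only the simplicial boundary survives in the associated graded complexes. The induced map is then a sum of tensor products of graded symmetric powers of $\mathbb Qo\oplus K\hookrightarrow C(S)$, with a degree shift in the $Z$ factors. Over $\mathbb Q$ these preserve homology isomorphisms. It therefore suffices to prove both statements for $B'$.

(a) Multiplication by $XY-1$ is injective. We may thus delete $Z$ and impose $XY=1$ without changing the homology. The resulting algebra is free on the three families $X_wY$, $dZ'_w$ and $Z'_w$. The last two form a Koszul complex with homology $\mathbb Q$.

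(b) We show that $B'_\kappa/B'_{\kappa-1}$ has homology only in degrees at least $\kappa r-1$, for every $\kappa\ge1$. In this quotient $dZ=XY$, so we may delete $Z$ and impose $XY=0$. The differential becomes $X\delta'+Y\delta''$, where the derivations $\delta'$ and $\delta''$ send $Z'_w$ to $Y_w$ and $X_w$, respectively. It raises the polynomial degree in $X,Y$ by one.

A cycle of polynomial degree $a\ge2$ has the form $X^ap+Y^aq$, with $\delta'p=\delta''q=0$. The element $p$ has exactly $\kappa\ge1$ factors of type $Y_w$ or $Z'_w$. Exactness of the Koszul complex gives $p=\delta'p'$. Since $a\geq2$ and $XY=0$, we get $X^ap=d(X^{a-1}p')$. The same argument applies to $Y^aq$. Hence all homology has $a\le1$.

Consider a monomial with $l$ factors of type $Z'_w$. If $a=0$, it has $2(\kappa-l)$ factors of type $X_w$ or $Y_w$. If $a=1$, it has $2(\kappa-l-1)+1$ of them. Since $2(r-1)\ge r$, its degree is at least

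$$r(\kappa-l)+rl=\kappa r\qquad\text{or}\qquad r(\kappa-l-1)+(r-1)+rl=\kappa r-1,$$

respectively. The successive quotients of $B'/B'_k$ have $\kappa\ge k+1$, which proves (b). □

## 4. The construction

### 4.1. Chains and polytope classes

We use chains of oriented rational polytopes, modulo subdivision. An affine image that loses dimension counts as zero. The product of two chains is the image of their Cartesian product under addition. For $q\ge1$, a $q$-chain inside a $q$-dimensional affine space is determined by its boundary.

Write $h_Q$ for the support function of $Q$. For an oriented rational subspace $E$ of dimension $q\geq1$, let $P(E)$ be the span of the support functions of rational polytopes in $E$, modulo those of smaller dimension. Reversing the orientation changes the sign. Let $P_q$ be the direct sum over the subspaces $E$. We quote the following from [4, Section 2 and Lemmas 2–3], where it is derived from work of Jessen and Thorup [12].

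**Proposition 4.1 (Brunck et al.).** *Translating each polytope into its direction space and taking its support function gives a well-defined class $[c]\in P_q$ for every $q$-chain $c$. For $q\ge2$, summing oriented facets gives a linear map $\partial:P_q\to P_{q-1}$ with $\partial[c]=[\partial c]$. This map is injective on each $P(E)$.*

Let $\Delta_S$ be the oriented simplex with vertices $e_i$, $i\in S$. Let $E_S$ be its direction space. Define a multiplicative map $b\mapsto\operatorname{ch}(b)$ from $A([n])$ to chains. It sends $X_\sigma$ to $\Delta_\sigma$, sends $Y_\sigma$ to the image of $\Delta_\sigma$ under $x\mapsto-x$, and sends $Z_\sigma$ to zero.

This map commutes with differentials. For a vertex, $(XY)_\sigma$ maps to the origin, which is the unit. For $|\sigma|\ge2$, it maps to a top-dimensional chain in $E_\sigma$. That chain has zero boundary by induction on $|\sigma|$, and hence vanishes.

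For $b\in B(S)$ of degree $q\geq1$, the chain $\operatorname{ch}(b)$ lies in $E_S$. Let

$$\gamma(b)=[\operatorname{ch}(b)*0]\in P_{q+1}$$

be the class of its cone, with the origin as last vertex. The boundary formula for a cone is

$$\partial(c*0)=(\partial c)*0+(-1)^{q+1}c.\tag{4.1}$$

If $q\ge r$, the chain of a monomial is zero or is a Minkowski sum of simplices of dimension less than $q$. Support functions add under Minkowski sums, so its class is zero. Therefore

$$\partial\gamma(b)=\gamma(db)\qquad(\deg b\ge r).\tag{4.2}$$

### 4.2. Doubling and compression

**Lemma 4.2 (Doubling).** *There is a chain map $\psi$ of $B([n])$ that preserves every $B(S)$, satisfies $\gamma\psi=2\gamma$, and acts as $2^j$ on the homology of $B(S)$ in degree $j(r-1)$.*

*Proof.* We define an algebra map on $A([n])$. Put $\psi X_\sigma=(XX)_\sigma$ and $\psi Y_\sigma=(YY)_\sigma$. For a vertex, put $\psi Z_i=(X_iY_i+1)Z_i$. For larger $\sigma$, proceed by induction on $|\sigma|$. The element $\psi(dZ_\sigma)$ is a cycle of positive degree in $B(\sigma)$. Lemma 3.1(a), with $K=0$, shows that it is a boundary. Choose $\psi Z_\sigma\in B(\sigma)$ to fill it.

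The chain $\operatorname{ch}(\psi X_\sigma)$ is the dilation of $\Delta_\sigma$ by two. This is clear for vertices. In general both chains are top-dimensional in the same affine space and have the same boundary by induction. The same holds for $Y_\sigma$. The chain $\operatorname{ch}(\psi Z_\sigma)$ vanishes because its degree exceeds $\dim E_\sigma$. Thus $\psi$ induces dilation by two, which doubles support functions.

Finally, $(XX)_w$ is homologous to $2X_wX_o$, and $X_oY_o$ is homologous to $1$. So $\psi$ doubles each generator in Lemma 3.1(a). □

**Proposition 4.3 (The simplex at side size $k$).** *If $r<n\le(k+1)r$, some $b\in B_k([n])$ of degree $n-2$ satisfies $\gamma(b)=[\Delta_{[n]}]$.*

*Proof.* We first construct elements $z_S\in B(S)$ of degree $|S|-2$, with $z_S=0$ for $|S|\le r$, such that

$$dz_S=z_{\partial S},\qquad\gamma(z_S)=[\Delta_S]\qquad(|S|>r).\tag{4.3}$$

For $|S|=r+1$, take the cycle $z_S=(-1)^rX_{\partial S}Y_{\min S}$. The cone over $\Delta_S-e_{\min S}$ is degenerate, so (4.1) gives $\gamma(z_S)=[\Delta_S]$.

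Suppose that the family is defined for all sizes below $m\ge r+2$. For $|S|=m$, the element $z_{\partial S}$ is a cycle of degree $m-3$. There are three cases.

- If $m=r+2$, the cycle is homologous to $\pm X_{\partial\partial S}Y_o=0$, since all the $Y_i$ with $i\in S$ are homologous.
- If $m-3$ is not a multiple of $r-1$, the cycle is a boundary by Lemma 3.1(a).
- If $m-3=j(r-1)$ with $j\ge2$, apply $(2^j-\psi)/(2^j-2)$ to the whole family constructed so far. Lemma 4.2 shows that (4.3) persists and that every such cycle becomes a boundary.

In each case choose $z_S\in B(S)$ with $dz_S=z_{\partial S}$. By (4.2), $\partial\gamma(z_S)=\partial[\Delta_S]$. Both classes lie in $P(E_S)$, so injectivity gives (4.3).

We now lower the side size. We construct $y_S\in B(S)$ of degree $|S|-1$, with $y_S=0$ for $|S|\le r$, such that

$$z'_S:=z_S-y_{\partial S}-dy_S\in B_k(S).$$

By induction on $|S|$, we have $d(z_S-y_{\partial S})=z'_{\partial S}\in B_k(S)$. So $z_S-y_{\partial S}$ is a cycle in $B(S)/B_k(S)$. Its degree is $|S|-2\le(k+1)r-2$, and Lemma 3.1(b) supplies $y_S$.

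The cone over $\operatorname{ch}(y_S)$ has degree $|S|>\dim E_S$, so $\gamma(y_S)=0$ for every $S$. Equation (4.2) gives $\gamma(dy_{[n]})=0$. Hence $b=z'_{[n]}$ has the required class. □

### 4.3. From a class to an identity

For $n\geq3$, call a function on $\mathbb R^n$ *degenerate* if, almost everywhere, it is a finite sum of functions that each depend on at most $n-2$ linear forms. Support functions of polytopes of dimension at most $n-2$ are degenerate. The next lemma is a form of the reflection identity in [4].

**Lemma 4.4 (Reflection).** *Let $Q,Q'$ be polytopes with $\dim Q+\dim Q'\le n-2$. Then*

$$\rho\big(h_Q(x)-h_{Q'}(x)\big)-(-1)^{\dim Q'}\rho\big(h_Q(x)+h_{Q'}(-x)\big)$$

*is degenerate.*

*Proof.* For a vertex $p$ of $Q'$, let $N_p$ be its normal cone and put $\varphi_p(x)=\rho(h_Q(x)-p\cdot x)$. Almost everywhere, the two hinges equal $\sum_p\mathbf 1_{N_p}\varphi_p$ and $\sum_p\mathbf 1_{-N_p}\varphi_p$.

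Triangulate each $N_p$ modulo its lineality space. A cone $N$ of the triangulation is defined by $e=\dim Q'$ inequalities $b_i\cdot x>0$. Expanding $\mathbf 1_N=\prod_i(1-\mathbf 1_{b_i\cdot x<0})$, which holds almost everywhere, gives $(-1)^e\mathbf 1_{-N}$ plus terms involving at most $e-1$ forms. The function $\varphi_p$ depends on at most $\dim Q+1$ forms. Every remaining product thus depends on at most $n-2$ forms. □

**Proposition 4.5 (Existence).** *For $n\le(k+1)r$, the function $\mathrm{MAX}_n$ is a rational combination of $r$-features and hinges of side size $k$.*

*Proof.* Let $\mathcal V$ denote this rational span. We use induction on $n$, the case $n\le r$ being immediate.

Take $b$ from Proposition 4.3. A monomial with nonzero cone has chain $\pm(Q+(-Q'))$, where $Q$ and $Q'$ are Minkowski sums of the same number $\kappa\le k$ of simplices $\Delta_\sigma$. Also $\dim Q+\dim Q'=n-2$. Its cone has support function $\rho(h_Q(x)+h_{Q'}(-x))$, while $\rho(h_Q-h_{Q'})$ is a hinge (1.1). Lemma 4.4 therefore gives $H\in\mathcal V$ such that $f=\mathrm{MAX}_n-H$ is degenerate.

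Each summand of a degenerate function is invariant along some direction outside $\mathbb R\mathbf 1$. Let $u_1,\dots,u_m$ be such directions for $f$, and let $\tau_u$ denote translation by $u$. Then

$$(1-\tau_{t_mu_m})\cdots(1-\tau_{t_1u_1})f=0$$

for all real $t_i$. This holds almost everywhere, and hence everywhere by continuity. Let $t_1,\dots,t_m$ tend to infinity in turn, working modulo constant functions. We find that $(1-T_{u_m})\cdots(1-T_{u_1})f$ is constant. It is zero because it vanishes at the origin.

Thus $f$ is a signed sum of functions $T_{u_{i_p}}\cdots T_{u_{i_1}}f$ with $p\ge1$. Since $u_{i_1}\notin\mathbb R\mathbf 1$, the first operator sends $\mathrm{MAX}_n$ to a maximum of fewer inputs. That maximum lies in $\mathcal V$ by induction. All the operators preserve $\mathcal V$, so $f\in\mathcal V$. □

## 5. Why side size $k$ cannot pass $(k+1)r$

Throughout this section, assume that

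$$f=\ell+\sum_tc_t\,\rho(g_t)\quad\text{is braid-linear},\tag{5.1}$$

where $\ell$ is braid-linear of order at most $r$, the $c_t$ are real, and the $g_t$ are $(k,r)$-arguments. Since $2\rho(g)=g+|g|$, the sum $\sum_tc_t|g_t|$ is braid-linear too. Define the moments

$$M_q=\sum_tc_t\,\alpha_{[n]}(|g_t|^q).$$

For $n>r$ we have $M_1=2\alpha_{[n]}(f)$.

### 5.1. Random paths and their leading terms

Choose $x_1,\dots,x_n$ independently and uniformly from $[0,1]$. The argument $g_t$ determines the step path

$$F_t(\theta)=F_t(\{i:x_i\le\theta\}),\qquad 0\le\theta\le1.$$

Its *shape* $\omega=(\omega_0,\dots,\omega_j)$ is the list of its successive values, with consecutive repetitions removed. Let $s_1<\dots<s_j$ be its jump times. A shape is *crossing* if it takes both signs.

A chamber fixes the walk, so the jump times on it are specified order statistics. Its contribution to their density is

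$$\prod_{a=0}^j\frac{(s_{a+1}-s_a)^{n_a}}{n_a!},\qquad s_0=0,\quad s_{j+1}=1.\tag{5.2}$$

Here $n_a$ counts the zero steps between the corresponding jumps, and $\sum_an_a=n-j$. Sum (5.2), with weights $c_t$, over all hinges and chambers having shape $\pm\omega$. Let $p_\omega(s_1,\dots,s_j)$ be the homogeneous part of degree $n-j$ of this polynomial.

A *test* is a function $\Phi$ of a path and of parameters $0<\theta_1<\dots<\theta_q<1$ with two properties. It is unchanged when the path is negated. It depends only on the shape and on which parameter interval contains each jump.

For a test, $\sum_tc_t\,\mathbb E\,\Phi(F_t)$ is obtained by integrating the densities (5.2). It is a polynomial of degree at most $n$ in the parameters. Write $\langle\Phi\rangle$ for its homogeneous part of degree $n$. Density terms of degree below $n-j$ integrate to degree below $n$. Hence *shapes with $p_\omega=0$ contribute nothing to $\langle\Phi\rangle$.*

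**Lemma 5.1 (One evaluation costs degree $r$).** *Let $\Phi=\Psi\cdot F(\theta)$ be a test, with $\theta\in(a,b)$. Suppose that $\Psi$ is independent of $\theta$ and depends only on the path outside $(a,b)$. Then $\langle\Phi\rangle$ has degree at most $r$ in $\theta$.*

*Proof.* Condition on the set of coordinates lying in $(a,b)$ and on the values of all others. This fixes $\Psi$. The value $F_t(\theta)$ is a combination of indicators of events $\max_{i\in S}x_i\le\theta$ with $|S|\le r$. Each has conditional probability zero or $\big((\theta-a)/(b-a)\big)^e$ with $e\le r$. □

### 5.2. Crossing shapes disappear

Kink cancellation by itself allows a walk to cancel against a multiple of that walk. The next lemma shows that, in leading degree, each scale must cancel separately.

**Lemma 5.2.** *If $n>kr$, then $p_\omega=0$ for every crossing shape $\omega$.*

*Proof.* If $\omega$ has $j>k$ jumps, Lemma 2.2 cancels the contributions (5.2) within each chamber. We treat $j\le k$ by downward induction on $j$.

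Choose windows $(a_1,b_1),\dots,(a_j,b_j)$ with $0<a_1<b_1<\dots<a_j<b_j<1$. Let $\Psi=1$ if the path equals $\omega_0,\dots,\omega_j$ on the successive complementary intervals. Let $\Psi=-1$ if its negative does, and let $\Psi=0$ otherwise. Fix $i$ and $\theta\in(a_i,b_i)$. Then $\Phi=\Psi\cdot F(\theta)$ is a test.

A path with $\Psi\ne0$ is crossing and jumps in every window. By induction, those with more than $j$ jumps contribute nothing to $\langle\Phi\rangle$. The others have shape $\pm\omega$ and one jump per window. On them,

$$\Phi=\omega_{i-1}+(\omega_i-\omega_{i-1})\,\mathbf 1_{s_i\le\theta}.$$

So $\langle\Phi\rangle$ is the integral of this expression against $p_\omega$ over the product of the windows. Differentiating once in $\theta$ and once in each $b_l$ with $l\ne i$ gives

$$(\omega_i-\omega_{i-1})\;p_\omega(b_1,\dots,b_{i-1},\theta,b_{i+1},\dots,b_j).$$

By Lemma 5.1, $p_\omega$ has degree at most $r-1$ in its $i$th variable. This holds for every $i$. But $p_\omega$ is homogeneous of degree $n-j>j(r-1)$, so it is zero. □

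### 5.3. The moment obstruction

**Proposition 5.3 (Vanishing moments).** *If $n>kr$, then $M_q=0$ for every integer $q\ge2$ with $qr<n$.*

*Proof.* Consider the test $\Phi=\prod_{l=1}^q|F(\theta_l)|$. Fix $i$ and choose $i'\ne i$. On a noncrossing path, $\Phi$ agrees with the test

$$F(\theta_i)\,F(\theta_{i'})\prod_{l\ne i,i'}|F(\theta_l)|.$$

By Lemma 5.2 the two tests have the same leading part. Apply Lemma 5.1 to the interval $(\theta_{i-1},\theta_{i+1})$, where $\theta_0=0$ and $\theta_{q+1}=1$. It shows that $\langle\Phi\rangle$ has degree at most $r$ in $\theta_i$. This holds for all $q$ variables, and $qr<n$, so $\langle\Phi\rangle=0$.

Let all parameters tend to a common value $\theta$. The coefficient of $\theta^n$ in

$$\sum_tc_t\sum_{U\subseteq[n]}|F_t(U)|^q\,\theta^{|U|}(1-\theta)^{n-|U|}$$

is then zero. By (2.1), that coefficient is $-M_q$. □

**Theorem 5.4 (Order bound).** *Every function (5.1) has order at most $(k+1)r$.*

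*Proof.* Suppose not, and choose a largest set $S$ with $\alpha_S(f)\ne0$. We first reduce to $S=[n]$. Apply $T_u$ with $u=\mathbf 1_S$, and set the coordinates outside $S$ to zero. This sends $\mathrm{MAX}_{S'}$ to $\mathrm{MAX}_{S'\cap S}$, or to zero if the intersection is empty. The coefficient $\alpha_S(f)$ is unchanged.

By (2.3), a hinge with $g_t(u)\ne0$ becomes braid-linear of order at most $r$. If $g_t(u)=0$, it remains a hinge. Its new coefficient vectors are restrictions to $S$ of old ones, taken from chambers with $S$ on top. Their sum is $g_t(u)=0$, so the new argument is again a $(k,r)$-argument.

We may thus assume $n>(k+1)r$ and $\alpha_{[n]}(f)\ne0$. Proposition 5.3 gives $M_2=\dots=M_{k+1}=0$. Identity (1.2) then gives $M_1=0$, contradicting $M_1=2\alpha_{[n]}(f)$. □

*Completion of Theorem 1.1.* Proposition 4.5 represents every $\mathrm{MAX}_S$ with $|S|\le(k+1)r$. Theorem 5.4 excludes every braid-linear function of higher order. □

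## 6. At the sharp boundary: forced masses and exact depth

Schroeder's six-input proof rests on a star mass that every canonical identity must carry [1, Section 6.2]. The moment equations give conservation laws of a similar kind whenever the side size is least possible.

**Corollary 6.1 (Forced masses).** *Let $kr<n\le(k+1)r$. Every representation (5.1) of $\mathrm{MAX}_n$ satisfies*

$$\sum_tc_t\,\alpha_{[n]}\big(\mathbf 1_{|g_t|=i}\big)=(-1)^{i-1}\,\frac2i\binom ki\qquad(1\le i\le k).$$

*If the $c_t$ are rational, their common denominator is divisible by every odd prime $p$ with $k/2<p\le k$.*

*Proof.* Call the left side $\mu_i$. Then $\sum_i\mu_ii^q=M_q$. We have $M_1=2$, and Proposition 5.3 gives $M_2=\dots=M_k=0$. This Vandermonde system has a unique solution. The displayed values solve it, by the vanishing of $k$th finite differences of polynomials of degree below $k$. Each $\alpha_{[n]}(\mathbf 1_{|g_t|=i})$ is an integer, and the stated primes do not divide $2\binom kp$. □

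For example, in the six-term MAX5 identity of [1], only the argument $m_{15}-m_{25}-m_{35}+m_{45}$ contributes at $i=2$, where $m_{ij}=\max(x_i,x_j)$. Its coefficient is $\tfrac12$ and its indicator has $\alpha_{[5]}=-2$. The product is the required $-1$.

Now call a ReLU network *closed of mass $k$* if it has no biases and every hidden preactivation, as a function of the input, is a $(k,r)$-argument for some $r$. Skip connections are allowed. Individual neurons may have interior kinks, but these must cancel before the next ReLU is applied.

**Corollary 6.2 (Exact depth).** *For $k,L\ge1$, a closed network of mass $k$ with $L$ hidden layers can compute $\mathrm{MAX}_n$ if and only if $n\le2(k+1)^{L-1}$.*

*Proof.* Put $r_l=2(k+1)^{l-1}$. We show that a braid-linear readout of the first $l$ layers has order at most $r_l$. For $l=1$, combine parallel hinges. Each remaining hinge has a kink along a whole hyperplane, which must be of the form $x_i=x_j$. So the order is at most two. For the induction step, all preactivations through layer $l+1$ have order at most $r_l$, and Theorem 5.4 applies.

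Conversely, the first layer supplies all pairwise maxima. If the first $l$ layers supply all $r_l$-features, Proposition 4.5 supplies all $r_{l+1}$-features with one more layer. □

The base-six networks of Rueß et al. [2], written with skip connections, are closed of mass five and reach $2\cdot6^{L-1}$ inputs. They are therefore optimal in this class. At mass two, the corresponding limit is $2\cdot3^{L-1}$.

## 7. Scope and further questions

The proofs use no computer calculation and have not been formalized. Proposition 4.5 is an existence statement and makes no claim about optimal width. The obstruction uses integrality of the chamber coefficients, both in Lemma 2.2 and in (1.2). It does not bound the depth of unrestricted networks, for which two hidden layers suffice [4, 5].

Three questions remain. What is the least width at the ceiling, beginning with nine inputs at $k=2$ and $r=3$? What is the ceiling when a hinge combines a fixed number of features with arbitrary real weights? Can a network of bounded mass beat Corollary 6.2 by postponing cancellation across several layers?
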